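\documentclass[pre,aps,10pt,nofootinbib,notitlepage]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Hf}{\mathcal{H}}
\newcommand{\dH}{\Delta\mathcal{H}}
\newcommand{\Pt}{\mathcal{P}}

\begin{document}

\title{Two nodes at a time: a short proof of the Leiden guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Leiden algorithm is a standard tool for finding communities in networks.
Its main guarantee, due to Traag, Waltman and van Eck, is that repeated application ends in a partition that cannot be improved by moving any subset of any community.
The original proof selects a minimal improving subset, shows that it is optimal within its own subgraph, and constructs a sequence of moves that assembles it.
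We give a proof that needs none of these steps.
It rests on one identity, which shows that an improving set of nodes contains either a node that can be moved or two nodes that can be merged.
Unlike the original argument, it works for any order in which the nodes are visited.
We also give short proofs of the other guarantees of the algorithm, including connectivity.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Networks often contain groups of nodes that are densely linked to one another, known as communities~\cite{Fortunato}.
A common way to find them is to search for a partition that scores highly on a quality function, such as modularity~\cite{NewmanGirvan} or the Constant Potts Model (CPM)~\cite{CPM}.
If community $c$ has $n_c$ nodes and $e_c$ internal edges, the CPM score at resolution $\gamma>0$ is
\begin{equation}
  \Hf=\sum_c\left[e_c-\gamma\binom{n_c}{2}\right].
\end{equation}

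The Louvain algorithm~\cite{Louvain} is a fast heuristic for this search, but its communities need not be connected.
Traag, Waltman and van Eck~\cite{Leiden} designed the Leiden algorithm to repair this defect, and they established six guarantees for it.
Their main theorem~\cite[Theorem~11]{Leiden} concerns the strongest of the six properties, which implies the other five.
It says that the partitions at which the iterated algorithm comes to rest are exactly the \emph{subset optimal} ones, in which no subset of a community gains from moving elsewhere.
Later theoretical work has bounded the convergence time of single-node moves by viewing CPM as a hedonic game~\cite{Felipe}, and has examined how the weaker guarantees can be maintained in a changing network~\cite{Lin}.
We know of no proof of the main theorem other than the original one.

In this paper, we give a simpler proof.
It applies to the unmodified algorithm, to weighted and unweighted networks, and to both CPM and modularity.
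We first recall the algorithm and its guarantees (Section~\ref{sec:leiden}).
We then explain the argument and compare it with earlier work (Section~\ref{sec:idea}).
The main text is informal.
The appendices contain complete proofs of all six guarantees, and they rely on no result from~\cite{Leiden}.

\section{Leiden algorithm}
\label{sec:leiden}

\noindent One \emph{iteration} of the algorithm starts from a given partition and passes through a number of \emph{levels}, each with three phases.
Local moving transfers single nodes between communities when this raises the quality.
Refinement randomly merges nodes of the same community into larger parts.
A merger is allowed only if it does not lower the quality of the refined partition and both sides are well connected to their community.
A node is always free to remain alone.
Aggregation turns the parts into the nodes of the next level, where they can be moved as a whole.
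The iteration ends when local moving leaves each community with one node, and its output is the input of the next iteration.
Appendix~\ref{sec:notation} gives the precise rules.

\subsection{Guarantees}

The guarantees of~\cite{Leiden} come in three pairs.
Every iteration returns a partition with the following properties:
\begin{enumerate}
  \item \emph{$\gamma$-separation}: joining two communities does not raise the quality.
  \item \emph{$\gamma$-connectivity}: each community can be built from single nodes by repeatedly joining two sets that are linked with density at least $\gamma$.
\end{enumerate}
If an iteration is \emph{stable}, meaning that it returns its input, two more properties hold:
\begin{enumerate}[resume]
  \item \emph{Node optimality}: no single node gains from moving.
  \item \emph{Subpartition $\gamma$-density}: each community can be built as in property 2 from sets that do not gain from splitting off.
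\end{enumerate}
Finally, with probability one the iterations settle on a partition with the last two properties:
\begin{enumerate}[resume]
  \item \emph{Uniform $\gamma$-density}: no subset of a community gains from splitting off.
  \item \emph{Subset optimality}: no subset of a community gains from splitting off or from joining another community.
\end{enumerate}

\section{Merging two nodes at a time}
\label{sec:idea}

\noindent Let $w(u,v)$ be the gain in quality from joining $u$ and $v$ when each forms a community of its own.
If a subset $S$ of a community consists of the nodes $v_1,\ldots,v_k$, the gain from moving it to a community $D$ is
\begin{equation}
  \dH(S\mapsto D)=\sum_i\dH(v_i\mapsto D)+2\sum_{i<j}w(v_i,v_j).
  \label{eq:identity}
\end{equation}
If the left-hand side is positive, so is some term on the right.
A positive term in the first sum means that local moving improves the partition.
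If local moving does nothing, some $w(v_i,v_j)$ must be positive, and the refinement may merge these two nodes and no others.
At the next level the same set $S$ consists of $k-1$ nodes, and the argument repeats.
As $k$ cannot fall below one, the partition is improved with positive probability.
Hence the algorithm can only come to rest at a subset optimal partition.

The proof in~\cite{Leiden} instead assembles an improving subset within a single refinement.
For that, the subset and the order of its nodes must be chosen with care, and every intermediate part must be well connected.
The proof therefore passes to a minimal improving subset, shows that this subset is an optimal partition of the subgraph it induces (Lemma~9 there), proves that optimal partitions can be reached by non-decreasing move sequences (Theorem~1), and checks that the refinement can follow such a sequence (Lemma~10).
Merging one pair per level removes all four steps.
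Any improving subset will do, and so will any pair in it with $w>0$.
The two nodes are automatically well connected, because local moving has just declined to split them off.

The ingredients have precedents.
The case $k=2$ of Eq.~\eqref{eq:identity} is computed inside the proof of Lemma~9 in~\cite{Leiden}, and a similar correction term appears in the gain formula of Kernighan and Lin~\cite{KL}.
Merging one pair at a time is the basic step of agglomerative heuristics~\cite{CNM,Keuper}.
Contracting nodes within the blocks of an existing partition is familiar from iterated multilevel partitioning~\cite{Walshaw,MSS}.
Our contribution is to apply the identity to a fixed set at successive levels, so that the structure of that set never has to be analysed.

\section{Discussion}

\noindent The main guarantee of the Leiden algorithm follows from one identity and the possibility of merging one pair of nodes.
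The proof also shows which randomness matters.
The random choice of mergers suffices, and the nodes may be visited in a fixed order.
The original argument does depend on a random order, as an example in Appendix~\ref{sec:order} shows.
Neither proof gives a useful bound on the number of iterations.
Our lower bound on the probability of an improvement is extremely small, and it does not explain the good behaviour of the algorithm in practice.

\appendix

\section{Algorithm and notation}
\label{sec:notation}

Let $G=(V,E)$ be an undirected graph with $n$ vertices and positive edge weights that sum to $m$.
We reserve the word \emph{vertex} for elements of $V$, and we identify a \emph{node} of an aggregate graph with the set of vertices it represents.
All partitions $\Pt$ are thus partitions of $V$.
We write $A+B$ for a disjoint union, $A-B$ for a difference, $E(A,B)$ for the weight of the edges between $A$ and $B$, and $E(C,C)$ for the weight of the edges inside $C$.
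Distinct nodes $u$ and $v$ are \emph{neighbours} if $E(u,v)>0$.

Each vertex has a positive size, and $\|A\|$ is the total size of the vertices in $A$.
The quality function is
\begin{equation}
  \Hf(\Pt)=\sum_{C\in\Pt}\left[E(C,C)-\gamma\binom{\|C\|}{2}\right],\qquad\gamma>0.
\end{equation}
Unit sizes give CPM.
Taking degrees as sizes and replacing $\gamma$ by $\gamma/2m$ gives modularity, up to a positive factor and an additive constant.\footnote{Positive sizes correspond to the standing assumption in~\cite{Leiden} that splitting a disconnected community strictly raises the quality. The proof of the main theorem does not use positivity of the sizes.}

Joining two communities $A$ and $B$ changes the quality by
\begin{equation}
  w(A,B)=E(A,B)-\gamma\|A\|\,\|B\|.
\end{equation}
We use this notation for any disjoint sets.
The function $w$ is symmetric and additive in each argument.
Let $S\subseteq C\in\Pt$, and let $D$ be a \emph{destination}, that is, another community or the empty set.
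The \emph{gain} from moving $S$ to $D$ is
\begin{equation}
  \dH(S\mapsto D)=w(S,D)-w(S,C-S).
  \label{eq:gain}
\end{equation}
We call $S$ \emph{improving} if its gain is positive for some destination.
We call $S$ \emph{well connected} if $w(S,C-S)\ge0$, or equivalently $\dH(S\mapsto\emptyset)\le0$.

For $S=v_1+\cdots+v_k$, Eq.~\eqref{eq:gain} and additivity give
\begin{equation*}
  \dH(v_i\mapsto D)=w(v_i,D)-w(v_i,C-S)-\sum_{j\ne i}w(v_i,v_j).
\end{equation*}
Summing over $i$ proves Eq.~\eqref{eq:identity}.

In this notation, the Leiden algorithm~\cite[Algorithm~A.2]{Leiden} with parameter $\theta>0$ reads as follows.
An iteration receives a partition $\Pt$, takes the single vertices as its nodes, and repeats the steps below.
Each repetition is a level.
\begin{enumerate}
  \item \emph{Local moving.}
  Put all nodes in a queue.
  While the queue is non-empty, remove its first node $v$ and \emph{visit} it: if $v$ is improving, move it to a destination of largest gain, and append to the queue all neighbours of $v$ that are neither in its new community nor already queued.
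  \item \emph{Stopping test.}
  If every community is a single node, return $\Pt$.
  \item \emph{Refinement.}
  Let each node form a \emph{part} on its own, and give each well-connected node $v$ one turn.
  If $v$ is still alone in its part, it joins a well-connected part $T$ in its community with $w(v,T-v)\ge0$, drawn with probability proportional to $\exp(w(v,T-v)/\theta)$.
  The option $T=v$, staying alone, is always among these.
  \item \emph{Aggregation.}
  Take the parts as the new nodes, and keep $\Pt$.
\end{enumerate}
In~\cite{Leiden}, the nodes are ordered at random in steps 1 and 3.
We allow any rule for ordering them, random or not, that does not depend on future draws.
Probabilities of later events are always conditional on the history so far.

We use the word \emph{move} only for step 1, and we call a level \emph{idle} if it makes no move.
Two facts can be read off from the rules.
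\begin{enumerate}[label=(F\arabic*)]
  \item Only moves change $\Pt$, and each move strictly raises $\Hf$.
  So an iteration returns its input only if it makes no move.
  As $V$ has finitely many partitions, all iterations together make finitely many moves (this is the argument of~\cite[Lemma~8]{Leiden}).
  \item At an idle level, every node has been visited under the current partition.
  So no node is improving, and in particular every node is well connected.
\end{enumerate}

\section{Reachability of pairs}
\label{sec:pairs}

The following lemma is all that we need to know about the randomness of the refinement.
Put $\varepsilon=(ne^{m/\theta})^{-n}$.

\begin{lemma}
  \label{lem:pair}
  At an idle level, let $u$ and $v$ be distinct nodes of one community with $w(u,v)\ge0$.
  With probability at least $\varepsilon$, the refinement merges $u$ with $v$ and leaves all other nodes alone.
\end{lemma}
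\begin{proof}
  The iteration does not stop in step 2, because $u$ and $v$ share a community.
  Both are well connected by (F2).
  So whichever of the two has its turn first may join the other, and all remaining nodes may stay alone.
  This prescribes at most $n$ draws, each among at most $n$ options with weights between $1$ and $e^{m/\theta}$.
\end{proof}

Since a refinement may merge nothing, an iteration could in principle go on forever.
This point is left implicit in~\cite{Leiden}, and the same lemma settles it.

\begin{corollary}
  \label{cor:ends}
  Every iteration ends with probability one.
\end{corollary}
\begin{proof}
  At an idle level that is not the last, some community $C$ contains a node $v\ne C$.
  By (F2) we have $w(v,C-v)\ge0$, so $w(u,v)\ge0$ for some other node $u$ in $C$.
  By Lemma~\ref{lem:pair}, the number of nodes then drops with probability at least $\varepsilon$.
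  By (F1), an endless iteration has infinitely many idle levels.
  It would therefore almost surely have infinitely many drops, whereas at most $n-1$ are possible.
\end{proof}

\section{Proofs of the guarantees}
\label{sec:guarantees}

We begin with the six properties as defined in~\cite{Leiden}, and then prove the guarantees from weakest to strongest.
The proof of the main theorem in Appendix~\ref{sec:limit} does not depend on the two subsections before it.

\begin{definition}[Separation and optimality]
  A partition is \emph{$\gamma$-separated} if $w(C,D)\le0$ for all distinct communities $C$ and $D$.
  It is \emph{node optimal} if no single vertex is improving, and \emph{subset optimal} if no subset of a community is improving.
\end{definition}

\begin{definition}[Connectivity and density]
  A subset $S$ of a community is \emph{$\gamma$-connected} if it is a single vertex, or if $S=R+T$ with $w(R,T)\ge0$ and with $R$ and $T$ both $\gamma$-connected.
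  It is \emph{subpartition $\gamma$-dense} if it is well connected and, in addition, it is a single vertex or $S=R+T$ with $w(R,T)\ge0$ and with $R$ and $T$ both subpartition $\gamma$-dense.
  A community is \emph{uniformly $\gamma$-dense} if all its subsets are well connected.
  A partition has one of these properties if all its communities do.
\end{definition}

For non-empty sets, $w(R,T)\ge0$ forces an edge between $R$ and $T$.
A $\gamma$-connected set therefore induces a connected subgraph.

\subsection{Guarantees after every iteration}

In~\cite{Leiden}, $\gamma$-separation is derived from an invariant of the queue and a case analysis (Lemmas~2 and~3 there).
We use the same features of the queue, but we need to look only at the last visit to each node.

\begin{theorem}
  \label{thm:separation}
  The partition returned by an iteration is $\gamma$-separated.
\end{theorem}
\begin{proof}
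  Consider the final local moving phase, at the end of which every node is alone in its community.
  Immediately after a visit, the visited node is not improving.
  It is then well connected, so
  \begin{equation}
    \text{a node that has just been visited is alone or shares its community with a neighbour.}
    \tag{$*$}
  \end{equation}
  After the last visit to a node $v$, its community never contains a neighbour of $v$, since that neighbour would have to leave and would put $v$ back in the queue.
  By ($*$), $v$ is therefore alone just after its last visit.
  It stays alone, because by ($*$) the first node to join it would be a neighbour.

  Now take two nodes $u$ and $v$, where $v$ has the later last visit.
  Just after that visit both are alone, so $w(u,v)=\dH(v\mapsto u)\le0$.
\end{proof}

The next two theorems follow by tracing the mergers that built a community.
The arguments are those of~\cite[Theorems~5--7]{Leiden} in condensed form; compare also the $\gamma$-orders of~\cite{Lin}.

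\begin{theorem}
  \label{thm:connectivity}
  The partition returned by an iteration is $\gamma$-connected.
\end{theorem}
\begin{proof}
  Every node or part is a single vertex or was formed as $v+T$ from earlier ones with $w(v,T)\ge0$.
  By induction, all of them are $\gamma$-connected.
  The returned communities are nodes.
\end{proof}

\subsection{Guarantees after a stable iteration}

When no move is made, all tests within an iteration refer to one and the same partition.

\begin{theorem}
  \label{thm:stable}
  If an iteration returns its input $\Pt$, then $\Pt$ is node optimal and subpartition $\gamma$-dense.
\end{theorem}
\begin{proof}
  All levels are idle by (F1).
  At the first level, (F2) gives node optimality.
  In every merger $v+T$, we have $w(v,T)\ge0$, and both $v$ and $T$ are well connected with respect to $\Pt$.
  By induction, every well-connected node or part is subpartition $\gamma$-dense.
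  Each returned community $C$ is a node, and it is well connected because $w(C,\emptyset)=0$.
\end{proof}

\subsection{Guarantees in the limit}
\label{sec:limit}

Let $\Pt_0,\Pt_1,\ldots$ be the partitions obtained by successive iterations, starting from an arbitrary partition $\Pt_0$.
This sequence is random, and we make the probability explicit in the following notion from~\cite{Leiden}.

\begin{definition}[Asymptotic stability]
  A partition $\Pt$ is \emph{asymptotically stable} if, starting from $\Pt_0=\Pt$, we have $\Pt_t=\Pt$ for all $t$ with probability one.
\end{definition}

The proof below shows that this probability is always zero or one, so requiring only positive probability defines the same notion.
We now come to the main theorem.

\begin{theorem}
  \label{thm:main}
  A partition is asymptotically stable if and only if it is subset optimal.
  For every $\Pt_0$, with probability one the sequence $\Pt_0,\Pt_1,\ldots$ is eventually constant and its final value is subset optimal.
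\end{theorem}
\begin{proof}
  A move requires an improving subset of a community, so a subset optimal partition never changes.

  Suppose instead that an iteration starts from a partition $\Pt$ with $\dH(S\mapsto D)>0$ for some $S\subseteq C\in\Pt$.
  Consider a level at whose start the partition is still $\Pt$ and $S$ is a union of nodes $v_1,\ldots,v_k$.
  The first level is of this kind, with $k=|S|$.
  If such a level is idle, Eq.~\eqref{eq:identity} and (F2) give
  \begin{equation*}
    2\sum_{i<j}w(v_i,v_j)=\dH(S\mapsto D)-\sum_i\dH(v_i\mapsto D)>0.
  \end{equation*}
  Hence $k\ge2$ and some $w(v_i,v_j)$ is positive.
  By Lemma~\ref{lem:pair}, with probability at least $\varepsilon$ the next level is of the same kind, with $k-1$ in place of $k$.
  By induction on $k$, the iteration makes a move with probability at least $\varepsilon^{|S|-1}\ge\varepsilon^n$.

  By (F1), the probability that $N$ successive iterations all return $\Pt$ is thus at most $(1-\varepsilon^n)^N$, which tends to zero.
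  This proves the equivalence.
  Also by (F1), the sequence $\Pt_0,\Pt_1,\ldots$ is eventually constant.
  For each $\tau$, we have just seen that the probability of staying from time $\tau$ onwards at a partition that is not subset optimal is zero.
  So the final value is subset optimal with probability one.
\end{proof}

Taking the empty set as the destination gives the remaining guarantee.

\begin{corollary}
  Every asymptotically stable partition is uniformly $\gamma$-dense.
\end{corollary}

\section{Order of the nodes and number of levels}
\label{sec:order}

This appendix compares the reach of the two arguments and is not needed for the guarantees.

Theorem~\ref{thm:main} holds for any order of the nodes, but the construction in~\cite[Lemma~10]{Leiden} does not.
Let $G$ consist of two disjoint unweighted paths with four vertices each, and take CPM with $\gamma=1/16$ and $\Pt=\{V\}$.
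Let $S$ be one of the paths, with consecutive vertices $a,b,c,d$.
Then $w(S,V-S)=-1$, while $w(X,V-X)\ge1-15/16>0$ for every non-empty proper subset $X$ of $S$.
So $S$ is a minimal improving subset.
Suppose that $a$ and $d$ take the first two turns in the refinement.
The part of $a$ is then $\{a\}$ or $\{a,b\}$, and the part of $d$ is $\{d\}$ or $\{c,d\}$.
Neither vertex has another turn, so this refinement cannot produce $S$.

On the other hand, the original argument uses only two levels, where ours may use $|S|$.
For a random order, Eq.~\eqref{eq:identity} shows that two levels suffice as well.
Suppose that, starting from $\Pt$, with probability one no move is made in the first two levels.
Let $S$ be a non-empty subset of a community.
Grow a set $R\subseteq S$ from a single vertex, adding vertices $x\in S-R$ with $w(x,R)\ge0$ for as long as possible.
None of the successive sets $R$ is improving.
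For the first, this is (F2).
If it holds up to some point, all sets so far are well connected, so with positive probability the first refinement builds exactly the next set, and (F2) applies to it at the second level.
The final set satisfies $w(R,S-R)\le0$, and Eq.~\eqref{eq:identity} for the two sets $R$ and $S-R$ gives $\dH(S\mapsto D)\le\dH(S-R\mapsto D)$ for every destination $D$.
By induction on $|S|$, the partition $\Pt$ is subset optimal.

\end{document}
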